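# How Much Stop-Learning Is Necessary? Worst-Case Feedback Bounds for Local Learning of Correlated Patterns

Claude

*Autonomous unpublished manuscript*

**Hebbian synapses can learn linearly separable patterns if the neuron tells them when to stop. Senn and Fusi (2005) proved this for bounded synapses and asserted that no rule can do without some such condition. Here we prove the assertion, in the worst case over patterns, and measure how much must be signaled. Each synapse may compute any function of its own input, the desired outputs, and $B$ nats of feedback from a soma that knows all the patterns. For small separation margin $\epsilon$ and sufficiently many inputs, we construct correlated patterns on which, to leading order, (1) every such rule stays near chance unless $B$ is of order $\epsilon^{-2}$, (2) beyond that point the signal-to-noise ratio is at most $\epsilon\sqrt{2eB}$, and (3) learning $p\gg\epsilon^{-2}$ patterns without error needs $B\ge\ln(p\epsilon^2)/(e\epsilon^2)$. The constant $e$ cannot be improved. A local rule attains the signal-to-noise bound whenever a separating direction with this margin has no within-class variance, and it learns $\epsilon$-separable gaussian classes of unknown common covariance with $B\sim\ln p/(e\epsilon^2)$. For arbitrary bounded $\epsilon$-separable patterns, $B\sim\ln p/(2\epsilon^2)$ suffices. Both constructions use an exponential search. The Senn–Fusi rule, started from balanced weights, is optimal up to a constant factor when $p\ge\epsilon^{-3}$.**

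## 1 Introduction

A synapse sees one component of each input pattern. In supervised learning it also sees the desired output. For a moderate number of uncorrelated patterns this is enough, and a Hebbian superposition classifies them. When the inputs are correlated, the right weight for one synapse depends on activity at other synapses, and information about that activity has to come from the postsynaptic neuron.

In the perceptron, the stop-learning condition carries this information. Senn and Fusi (2005) showed that the condition also lets bounded excitatory synapses learn any linearly separable set, given global inhibition, slow learning, and a suitably small threshold. They explained why their rule fails without it. In their section 3.5 they went further and asserted that every rule for tightly separated classes needs some version of it. Their argument, like the analysis of Hebbian learnability by Baldi and Sadowski (2016), concerns particular update rules. It leaves open whether a synapse with a rich internal state could extract enough from its own input to make most of the error signals unnecessary.

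For $p$ patterns with margin $\epsilon$, listing the updates of the perceptron takes at most about $\epsilon^{-2}\ln p$ nats (Novikoff, 1962). The same order appears in PAC-Bayesian margin bounds (Langford & Shawe-Taylor, 2002) and in the compression of inner products (Alon & Klartag, 2017). Those results do not give lower bounds for a receiver that holds part of the data, and the synapses collectively hold all of it. Dagan and Feldman (2020) proved that large-margin learning needs interaction when the *examples* are distributed under privacy or communication constraints. Hadar, Liu, Polyanskiy, and Shayevitz (2019) found the exact cost of estimating one correlation between separately observed variables. Harbuzova, Ordentlich, and Polyanskiy (2026) analyzed the transmission of a weight vector to a decoder that does not know the input covariance.

Here we bound the feedback needed by all local rules, with no restriction on the memory or computing power of a synapse. We show that for small margins and many inputs, local information reduces the worst-case feedback by only a constant factor. We determine the leading constant for the signal-to-noise ratio and for the classification of separable gaussian patterns. For error-free learning of arbitrary separable sets with very many patterns, we place it between $1/e$ and $1/2$, compared with 1 in the classical bound.

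## 2 The Model

**2.1 Neuron Model.** As in Senn and Fusi (2005), there are $N$ inputs $\xi_j\in[0,R]$, excitatory weights $G_j\in[0,1]$, and a global inhibitory weight $g_I$. We write

$$x=\frac{2\xi/R-\mathbf 1}{\sqrt N},\qquad w=G-g_I\mathbf 1 .$$

The postsynaptic current is an increasing affine function of $w\cdot x$, so the neuron fires when $w\cdot x$ exceeds a threshold. We call a pattern *bounded* if $|x_j|\le N^{-1/2}$ for all $j$, which is the condition $\xi\in[0,R]^N$. Its Euclidean norm then satisfies $|x|\le1$.

**2.2 Tasks.** A *task* is a list of patterns $x^1,\dots,x^p$ with desired outputs $y^\mu=\pm1$, both classes being nonempty. It has *margin* $\epsilon$ if there are a unit vector $s$ and a number $\theta$ such that

$$y^\mu(s\cdot x^\mu-\theta)\ge\epsilon\qquad\text{for all }\mu. \tag{2.1}$$

In the units of Senn and Fusi, this margin is $R\epsilon/2$. The task is *flat* if, in addition, the left-hand side is the same for all $\mu$.

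Let $m_\pm$ and $\Sigma_\pm$ be the empirical means and covariances of the two classes. Put $m=(m_+-m_-)/2$ and $\Sigma=(\Sigma_++\Sigma_-)/2$. We measure performance by the fraction of misclassified patterns and by the signal-to-noise ratio

$$\kappa(w)=\frac{w\cdot m}{\sqrt{w^{\mathsf T}\Sigma w}},$$

with the conventions $0/0=0$ and $c/0=\pm\infty$ for $\pm c>0$. Bounded tasks satisfy $\operatorname{tr}\Sigma\le1$ and $|m|\le1$.

We also consider correlated random patterns that are bounded only in mean square. In a *gaussian ensemble with margin $\epsilon$*, each class has $p/2$ members, and the $x^\mu$ are independent with law $\mathcal N(x_0+y^\mu m_0,\Sigma_0)$. We require $\operatorname{tr}\Sigma_0\le1$ and $|m_0|\le1$, and a unit vector $s$ with $\Sigma_0s=0$ and $s\cdot m_0\ge\epsilon$. The condition on $s$ says exactly that a fixed hyperplane separates the classes with margin $\epsilon$ almost surely. The covariance is otherwise arbitrary and is unknown to the synapses.

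**2.3 Local Rules and Their Feedback.** All parts of the neuron share a random seed $U$ that is independent of the task. A *local rule with feedback $B$* works as follows.

1. The soma sees the whole task and the seed. It selects a message $M$ from a set of $K\le e^B$ possibilities.
2. Synapse $j$ takes the weight
$$G_j=f_j\big(x_j^1,\dots,x_j^p;\ y^1,\dots,y^p;\ M;\ U\big), \tag{2.2}$$
where $f_j$ is any measurable function with values in $[0,1]$.
3. The soma sets the threshold and $g_I$ at no cost.

The rule may depend on $N$, $p$, and $\epsilon$. We call it *blind* if no $f_j$ uses the presynaptic activities.

This definition covers online learning with any number of presentations. The message is then the complete record of the signals sent to the synapses, such as stop signals, actual output spikes, or discretized membrane potentials. Synaptic noise and a random presentation order are part of the seed. An order that depends on performance counts as feedback. Plasticity driven only by presynaptic activity and the clamped output has $B=0$.

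## 3 Results

**3.1 No Local Rule Can Dispense with Feedback.** Let $\Phi$ be the standard normal distribution function, and put

$$\kappa_B=\epsilon\sqrt{2eB}. \tag{3.1}$$

Suppose that $\epsilon\to0$, that $\kappa_B$ stays away from 0, that $N,p\gg B$, and that $\ln p\ll B$. We construct bounded flat tasks with margin $\epsilon$ on which every local rule has, with high probability, $\kappa(w)\le(1+o(1))\kappa_B$. If $p$ is large enough for such an error rate to be observable (equation A.1), the fraction of errors is at least $\Phi(-(1+o(1))\kappa_B)$. The same holds for suitable gaussian ensembles. The precise statement is theorem 1 in the appendix.

In particular, feedback $B=o(\epsilon^{-2})$ guarantees no fixed advantage over chance. For $p\gg\epsilon^{-2}$ and sufficiently many inputs, learning without errors requires

$$B\ge(1-o(1))\,\frac{\ln(p\epsilon^2)}{e\,\epsilon^2}. \tag{3.2}$$

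**3.2 Sketch of the Proof.** Most inputs are copies of $d$ independent background sources $\omega_1,\dots,\omega_d$, which are unrelated to the desired output. The remaining inputs carry the signal, contaminated by a mixture $u\cdot\omega$ of the sources, where $u$ is a hidden unit vector. The task is solved by letting the background synapses subtract this mixture. In regression, such inputs are known as suppressor variables (Horst, 1941).

The activity at a background synapse is independent of $u$, so the feedback must describe $u$. By the sphere-covering argument of rate-distortion theory (Shannon, 1959), $B$ nats leave an error of about $e^{-B/d}$. The signal is about $\epsilon\sqrt d$ in the same units, and hence

$$\kappa(w)\lesssim\epsilon\sqrt d\,e^{B/d}.$$

The hardest choice is $d=2B$, which gives equation 3.1. To obtain actual errors from binary sources, we also show that the uncancelled mixture cannot be concentrated on a few of them.

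**3.3 A Local Rule Attains the Bound.** One might expect a more elaborate correlation structure to be harder still. For the signal-to-noise ratio on flat tasks, none is. Consider the random weight vector

$$w=\sqrt{e-2}\;\zeta+\sqrt n\sum_{\mu=1}^p\zeta'_\mu\,\frac{x^\mu-m_{y^\mu}}{\sqrt{2p_{y^\mu}}}+\frac{\sqrt n}{\epsilon}\,\zeta''m . \tag{3.3}$$

Here $n\approx2B$, the $p_\pm$ are the class sizes, and $\zeta\in\mathbf R^N$, $\zeta'\in\mathbf R^p$, and $\zeta''\in\mathbf R$ are independent standard gaussians taken from the seed. The three terms are synaptic noise, a random superposition of the within-class fluctuations, and a Hebbian term. Each synapse can compute its own component.

The seed provides about $e^B$ such candidates, and the soma names the best one. On every bounded flat task with margin $\epsilon$, this gives $\kappa(w)\ge(1-o(1))\kappa_B$ in the regime of section 3.1. Theorem 2 also gives a bound for tasks that are not flat. The coefficient $e-2$ comes from the inequality

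$$1+(e-2)\lambda+\lambda^2\le e^\lambda\qquad(\lambda\ge0), \tag{3.4}$$

which we apply to the eigenvalues of $n\Sigma$. Equality holds at $\lambda=1$, which corresponds to the background sources of section 3.2.

On gaussian ensembles, the same rule attains the error rate $\Phi(-\kappa_B)$ at fixed $\kappa_B$, and it makes no errors with $B\sim\ln p/(e\epsilon^2)$ (corollary 2). This matches equation 3.2 when $\ln p\gg\ln(1/\epsilon)$.

**3.4 Presynaptic Information Is Worth a Factor $e$.** For blind rules, the optimal worst-case signal-to-noise ratio on bounded flat tasks is $(1+o(1))\epsilon\sqrt{2B}$ (theorem 3). Thus, for small margins and many inputs, synapses with complete knowledge of their own input and of the desired outputs need $e$ times less feedback than synapses that never see a pattern. No local computation can increase this factor.

**3.5 Half the Classical Feedback Suffices for Any Separable Set.** For arbitrary patterns, a good signal-to-noise ratio does not exclude outliers. A different rule handles them. It uses perceptron steps as long as badly represented patterns are common enough to be cheap to point to, and then finishes with one gaussian step. On every bounded task with margin $\epsilon$, it reaches an error fraction $\eta\to0$ with

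$$B\le\Big(\frac12+o(1)\Big)\frac{\ln(1/\eta)}{\epsilon^2}$$

(theorem 4). Taking $\eta=1/(2p)$ removes all errors. Hence, when $\epsilon\to0$, $\ln p\gg\ln(1/\epsilon)$, and $N\gg\epsilon^{-2}\ln p$, the least feedback for error-free learning lies between $1/e$ and $1/2$ in units of $\epsilon^{-2}\ln p$.

**3.6 Stop-Learning with Bounded Synapses Is Optimal up to a Constant.** Consider the rule of Senn and Fusi with $g_I=1/2$. Let $\epsilon'=R\epsilon/4$, and choose their scaling factor $\varrho=\epsilon'/(4R)$ and learning rate $q=\varrho\epsilon'/(4R^2)$, with the threshold scaled as they prescribe. Their equation A.5 shows that each update lowers $|\varrho\sqrt N s-w|^2$ by at least $q\varrho\epsilon'N/4$. From the balanced state $w=0$, this quantity starts at $\varrho^2N$, so there are $O(\epsilon^{-2})$ updates. Listing the patterns that caused them gives a local rule with $B=O(\epsilon^{-2}\ln p)$. For $p\ge\epsilon^{-3}$, this is within a constant factor of equation 3.2.

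The number of error signals is optimal in the same sense. Suppose a rule uses $T$ presentations in a prescribed order, and its feedback is an all-or-none signal emitted at most $n_\circ$ times. Then $K\le(T+1)^{n_\circ}$. Under the conditions of equation 3.2, error-free learning therefore requires

$$n_\circ\ge(1-o(1))\frac{\ln(p\epsilon^2)}{e\,\epsilon^2\ln(T+1)}.$$

If $p\ge\epsilon^{-3}$ and $T$ is polynomial in $p$, this is of order $\epsilon^{-2}$, whatever the synapses do between the signals.

## 4 Discussion

**4.1 Synaptic Complexity Cannot Replace the Stop Signal.** Additional internal states can protect a memory from being overwritten. They cannot supply information that is absent from the synapse's input. In our construction, almost every synapse sees activity that is independent of both the desired output and its own correct weight. The proof is unchanged if all the background synapses pool their observations, as long as they do not see the inputs that carry the signal.

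**4.2 Exploration Should Partly Follow the Input Fluctuations.** Equation 3.3 mixes isotropic noise with noise shaped by the input covariance. Kang, Richards, and Sabatini (2026) have proposed perturbations along the activity manifold for credit assignment in deep networks. In our setting, a specific mixture of the two kinds of noise, together with a Hebbian term, is optimal in the worst case.

**4.3 What the Bounds Leave Open.** The lower bounds concern the worst case, and favorable patterns can be learned with no feedback. They also need many more synapses than nats, since otherwise it can be cheaper to send the weights themselves. The rules that attain the upper bounds use analog weights and search exponentially many candidates. They establish what is possible and are not proposed as biological mechanisms. Finally, we have not determined the exact constant for error-free learning of arbitrary separable sets.

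## Appendix

**A.1 Lower Bound for Local Rules.** Probabilities refer to both the task and the seed.

**Theorem 1.** *Fix $\gamma\in(0,1)$. Let $\epsilon\to0$, and let $B$, $N$, and the even number $p$ depend on $\epsilon$ so that $\kappa_B$ stays bounded away from 0, $N/B\to\infty$, $p/B\to\infty$, and $(\ln p)/B\to0$. There is a distribution on bounded flat tasks with margin $\epsilon$ such that, for every local rule with feedback $B$, the following hold with probability tending to 1.*

*(a) $\kappa(w)\le(1+\gamma)\kappa_B$.*

*(b) The fraction of misclassified patterns is at least $\Phi(-(1+\gamma)\kappa_B)$, provided that*

$$\frac Bp\ln\frac pB=o\big(\Phi(-(1+\gamma)\kappa_B)\big). \tag{A.1}$$

*The same conclusions hold for a mixture of gaussian ensembles with margin $\epsilon$.*

**Proof.** Let $d$ be the even integer with $2B\le d<2B+2$. Then $\epsilon^2d$ is bounded away from 0. Choose $\beta\to\infty$ so slowly that $\beta\epsilon\to0$ and $\beta^2(\ln p)/d\to0$.

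*The tasks.* Form $d$ background groups of $N_1=\lfloor(1-1/\beta)N/d\rfloor$ inputs each. The remaining $N_0\ge N/\beta$ inputs are signal inputs. Put

$$a=\epsilon\Big(\frac{N}{N_1d}+\frac{N}{\beta^2N_0}\Big)^{1/2}=(1+o(1))\,\epsilon .$$

Fix the labels, with $p/2$ in each class. Draw $u$ uniformly from the unit sphere of $\mathbf R^d$. Independently draw $\omega^1,\dots,\omega^p\in\mathbf R^d$ with independent entries. The entries are uniform signs in the bounded case and standard gaussians in the gaussian case. Define

$$\sqrt N\,x_j^\mu=\begin{cases}\omega_i^\mu,& j\text{ in background group }i,\\[2pt] \beta\big(ay^\mu-u\cdot\omega^\mu/\sqrt d\big),& j\text{ a signal input.}\end{cases}$$

Let $\tilde s$ have the entry $\sqrt N u_i/(N_1\sqrt d)$ throughout group $i$, and $\sqrt N/(\beta N_0)$ on the signal inputs. Then $\tilde s\cdot x^\mu=ay^\mu$ and $|\tilde s|=a/\epsilon$. The task is therefore flat with margin $\epsilon$.

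In the gaussian case, for each $u$ and small $\epsilon$, every $\sqrt N x_j^\mu$ has variance at most 1 and mean at most 1 in absolute value. So we have a gaussian ensemble for each $u$.

In the sign case, Hoeffding's inequality gives $\max_\mu|u\cdot\omega^\mu|\le2\sqrt{\ln p}$ with probability at least $1-2/p$. On this event the task is bounded for small $\epsilon$. We extend the rule arbitrarily to the other tasks and work with the unconditioned distribution. Conditioning on boundedness at the end changes probabilities by $o(1)$.

*The weights available to the rule.* Let $v_i$ be the sum of the $w_j$ in group $i$, and let $W$ be $\beta/\sqrt d$ times their sum over the signal inputs. With $\alpha=a\sqrt d$,

$$\sqrt N\,w\cdot x^\mu=W\alpha\,y^\mu-(Wu-v)\cdot\omega^\mu. \tag{A.2}$$

Condition on the seed and on all the $\omega^\mu$. For each possible message $M$, equation 2.2 then fixes all background weights $G_j$. Whatever the value of $g_I$, the vector $v$ lies in the span $E_M$ of $\mathbf 1$ and the vector of group sums of these $G_j$. There are at most $e^B$ subspaces $E_M$. Each has dimension at most 2, and none depends on $u$.

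*The residual is large and spread out.* Let $E\subset\mathbf R^d$ be a subspace of even dimension $l$, with $0<l<d$. Then $\operatorname{dist}(u,E)^2$ has the beta distribution with parameters $(d-l)/2$ and $l/2$. This is the law of the $((d-l)/2)$th smallest of $d/2-1$ independent uniform variables. A union bound gives

$$\Pr\big(\operatorname{dist}(u,E)\le\rho\big)\le\binom{d/2-1}{l/2-1}\rho^{d-l}\le\binom dl\rho^{d-l}. \tag{A.3}$$

Set

$$\rho=\frac{e^{-1/2}}{1+\gamma/8},\qquad t=\frac\alpha\rho=(1+\gamma/8+o(1))\,\kappa_B,\qquad k=2\lceil\epsilon d\rceil .$$

Then $k\to\infty$, $k=o(d)$, and $t^2/k=O(\epsilon)$. For each $M$ and each set of $k$ coordinate axes, apply equation A.3 to a subspace of dimension $k+2$ containing $E_M$ and those axes. The sum of the resulting probabilities is at most

$$e^B\binom dk\binom d{k+2}\rho^{d-k-2}\le\exp\big(-d\ln(1+\gamma/8)+o(d)\big)\to0 .$$

Hence, with probability tending to 1,

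$$\sum_{i\notin T}(u_i-v'_i)^2>\rho^2\quad\text{for all }M,\text{ all }v'\in E_M,\text{ and all }|T|\le k. \tag{A.4}$$

We assume equation A.4 from now on. In particular, $|Wu-v|\ge\rho|W|$.

*The signal-to-noise ratio.* Each class mean of the $\omega^\mu$ has expected squared norm $2d/p\to0$. The $(p/2)\times d$ matrix of sources for each class has smallest singular value at least $\sqrt{p/2}-O(\sqrt d)$, with probability at least $1-2e^{-d}$ (Vershynin, 2018, theorem 4.6.1). So, with probability tending to 1, the class means have norm $o(1)$ and the within-class covariances of the sources are at least $(1-o(1))I$. If $Wu-v\ne0$, equation A.2 gives

$$\kappa(w)\le(1+o(1))\Big(\frac{|W|\alpha}{|Wu-v|}+o(1)\Big)\le(1+o(1))\,t .$$

If $Wu-v=0$, then $W=0$ and $\kappa(w)=0$. This proves part (a).

*Errors on a fresh source vector.* Keep the weights and threshold fixed. Let $\eta_\pm$ be the error probability for a pattern built from the label $\pm1$ and an independent $\omega$, and put $\bar\eta=(\eta_++\eta_-)/2$. We claim that, for small $\epsilon$,

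$$\bar\eta\ge\Phi\big(-(1+\gamma/2)\kappa_B\big). \tag{A.5}$$

If $W\le0$, no $\omega$ gives the right output for both labels, so $\bar\eta\ge1/2$. If $W>0$, put $r=u-v/W$. Both outputs can be right only when $r\cdot\omega$ lies in a certain interval of length $2\alpha$. Thus

$$\bar\eta\ge\tfrac12(1-Q),\qquad Q=\sup_c\Pr\big(|r\cdot\omega-c|\le\alpha\big).$$

For gaussian sources, the right-hand side is $\Phi(-\alpha/|r|)\ge\Phi(-t)$, and equation A.5 follows.

For signs, we first show that

$$Q\le\sup_c\Pr\big(|Y-c|\le t\big) \tag{A.6}$$

for some $Y=\sum_ic_i\omega_i$ with $\sum_ic_i^2=1$ and $\max_i|c_i|\le k^{-1/2}$. Deleting independent summands can only increase $Q$. Call $r_i$ *large* if $|r_i|\ge b=\rho/\sqrt k$.

If fewer than $k$ coefficients are large, delete them. By equation A.4, the remaining sum has variance greater than $\rho^2$. Normalizing it gives equation A.6.

Otherwise, keep exactly $k$ large coefficients. Erdős (1945, theorem 3) proved that the number of their signed sums in an open interval of length $2hb$ is at most the sum of the $h$ largest binomial coefficients of order $k$. Take $h=\lfloor\alpha/b\rfloor+1$. Then $Q$ is at most the probability that $\omega_1+\dots+\omega_k$ lies in a certain closed interval of length $2(h-1)\le2t\sqrt k$. This is equation A.6 with $Y=(\omega_1+\dots+\omega_k)/\sqrt k$.

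Next we show that, uniformly over such $Y$ and over $c$, eventually

$$\tfrac12\Pr\big(|Y-c|>t\big)\ge\Phi\big(-(1+\gamma/8)t\big).$$

It suffices to consider subsequences on which $t$ converges in $(0,\infty]$. If the limit is finite, the Berry–Esseen theorem bounds the left-hand side below by $\Phi(-t)-O(k^{-1/2})$, which is enough. If $t\to\infty$, symmetry gives $\Pr(|Y-c|>t)\ge\Pr(Y>t)$. Kolmogorov's lower exponential bound states that $\Pr(Y>t)\ge e^{-(1+o(1))t^2/2}$ whenever $t\to\infty$ and $t\max_i|c_i|\to0$ (Ledoux & Talagrand, 1991, lemma 8.1). It applies because $t^2/k\to0$, and it is enough because $\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$. Since $(1+\gamma/8)^2<1+\gamma/2$, equation A.5 follows.

*Errors on the training patterns.* Within each class, the source vectors that cause an error form a half-space of $\mathbf R^d$. We use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet, & Lugosi, 2005, theorem 5.1, with Sauer's lemma). For $n\ge V$ independent samples and a family of VC dimension $V$, with probability at least $1-\delta$, every member of probability $\pi$ has empirical frequency at least $\pi-2\sqrt{\pi\Delta}$, where

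$$\Delta=\frac{V\ln(2en/V)+\ln(4/\delta)}{n}.$$

Apply this to each class with $n=p/2$, $V=d+1$, and $\delta=e^{-d}$. The bound is uniform over half-spaces, so it holds although the weights depend on the sample. By concavity of the square root, the fraction of errors is at least $\bar\eta-2\sqrt{\bar\eta\Delta}$. By equations A.1 and A.5, this is $(1-o(1))\bar\eta$.

Finally, $\Phi(-z-z')\le e^{-zz'}\Phi(-z)$ for $z,z'\ge0$. Since $\kappa_B$ stays away from 0, replacing $\gamma/2$ by $\gamma$ in equation A.5 absorbs the factor $1-o(1)$. This proves part (b). ∎

**Corollary 1.** *Fix $\gamma\in(0,1/2)$, and let $\epsilon\to0$ and $p\epsilon^2\to\infty$, with $p$ even. Each of the following holds with probability tending to 1, for a suitable distribution on bounded tasks with margin $\epsilon$ and for a suitable mixture of gaussian ensembles with margin $\epsilon$.*

*(a) If $N\epsilon^2\to\infty$ and $\epsilon^2\ln p\to0$, every local rule with feedback $o(\epsilon^{-2})$ misclassifies a fraction at least $1/2-\gamma$.*

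*(b) If $N\epsilon^2/\ln(p\epsilon^2)\to\infty$, every local rule with feedback $(1-\gamma)\ln(p\epsilon^2)/(e\epsilon^2)$ makes an error.*

**Proof.** For (a), increase the allowed feedback until $\kappa_B$ is a small positive constant, and apply theorem 1. For (b), put $P=p\epsilon^2$. Then $\kappa_B^2=2(1-\gamma)\ln P$, $\ln p=o(B)$, and $(B/p)\ln(p/B)=O(P^{-1}\ln^2P)$. Apply theorem 1 with a parameter $\gamma'$ such that $(1+\gamma')^2(1-\gamma)<1$. Equation A.1 holds because $\Phi(-(1+\gamma')\kappa_B)=P^{-(1+\gamma')^2(1-\gamma)+o(1)}$. ∎

**A.2 A Local Rule with the Optimal Signal-to-Noise Ratio.** In the upper bounds we specify $w$ up to a positive factor. Under the stated hypotheses, all components of all candidates are bounded by a function of the seed. We may therefore take $g_I=1/2$ and $G=g_I\mathbf 1+\varrho w$, with $\varrho>0$ determined by the seed and small enough that $G\in[0,1]^N$. On other inputs the weights are clipped.

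**Theorem 2.** *For $0<\epsilon\le1$ and $n\ge2$, there is a local rule with feedback $n/2+O(\ln(n/\epsilon))$ with the following property. For every task with $\operatorname{tr}\Sigma\le1$ and $|m|\le1$, and every unit vector $s$ with $s\cdot m>0$, with probability at least $1-e^{-n}$ we have $\kappa(w)>0$ and*

$$\kappa(w)^2+\epsilon^2\ge\left(\frac{s\cdot m}{(en)^{-1/2}+\sqrt{s^{\mathsf T}\Sigma s}}\right)^2 . \tag{A.7}$$

*In particular, $\kappa(w)\ge\epsilon\sqrt{en-1}$ if the task is flat with margin $\epsilon$.*

**Proof.** Put $A=n\Sigma$ and $\Gamma=n/\epsilon^2$. A candidate from equation 3.3 is a centered gaussian vector with covariance

$$C=(e-2)I+A+\Gamma\,mm^{\mathsf T}.$$

Define

$$H=m^{\mathsf T}(C^{-1}+A)^{-1}m>0,\qquad D=n+\ln(1+n^2/\epsilon^2).$$

We bound $H$ from below, and then show that a candidate has $\kappa(w)\ge\sqrt{nH}$ with probability not much smaller than $e^{-D/2}$.

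*The attainable ratio.* Let $z=(C^{-1}+A)^{-1}m$ and $v=C^{-1}z$, so that $m=v+Az$. Then

$$H=v^{\mathsf T}Cv+z^{\mathsf T}Az=(e-2)|v|^2+v^{\mathsf T}Av+z^{\mathsf T}Az+\Gamma(m\cdot v)^2 .$$

Since $(v+z)^{\mathsf T}A(v+z)\ge0$,

$$v^{\mathsf T}Av+z^{\mathsf T}Az\ge-2v^{\mathsf T}Az=2|v|^2-2\,m\cdot v .$$

Using $\Gamma c^2-2c\ge-1/\Gamma$, we obtain $H+1/\Gamma\ge e|v|^2$. Also $H\ge z^{\mathsf T}Az$. The Cauchy–Schwarz inequality now gives

$$s\cdot m=s\cdot v+s^{\mathsf T}Az\le\sqrt{H+1/\Gamma}\,\Big(e^{-1/2}+\sqrt{s^{\mathsf T}As}\Big).$$

Since $n/\Gamma=\epsilon^2$, equation A.7 holds whenever $\kappa(w)\ge\sqrt{nH}$.

*The determinant.* The function $(e^\lambda-1)/\lambda$ is convex for $\lambda>0$, and its tangent at $\lambda=1$ is $e-2+\lambda$. This proves equation 3.4. By the rank-one determinant formula,

$$\begin{aligned}\det(I+CA)&=\det\big(I+(e-2)A+A^2+\Gamma A^{1/2}mm^{\mathsf T}A^{1/2}\big)\\&\le\det\big(I+(e-2)A+A^2\big)\,\big(1+\Gamma\,m^{\mathsf T}Am\big)\\&\le e^{\operatorname{tr}A}\,(1+n^2/\epsilon^2)\le e^D .\end{aligned}$$

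*The chance that one candidate succeeds.* Write $w=C^{1/2}g$ with $g$ standard gaussian. Put $\tilde A=C^{1/2}AC^{1/2}$, $\tilde m=C^{1/2}m$, and $F=\tilde A-\tilde m\tilde m^{\mathsf T}/H$. The event $(m\cdot w)^2>H\,w^{\mathsf T}Aw$ is the event $g^{\mathsf T}Fg<0$.

Because $H=\tilde m^{\mathsf T}(I+\tilde A)^{-1}\tilde m$, the vector $(I+\tilde A)^{-1}\tilde m$ is an eigenvector of $F$ with eigenvalue $-1$. By interlacing, the other eigenvalues $\lambda_1,\dots,\lambda_{N-1}$ of $F$ are nonnegative and satisfy

$$\prod_i(1+\lambda_i)\le\det(I+\tilde A)\le e^D .$$

The event therefore has probability $\Pr(g_0^2>Z)$, where $Z=\sum_i\lambda_ig_i^2$ and $g_0,g_1,\dots$ are independent standard gaussians. The bound $\Phi(-t)\ge e^{-t^2/2}/(\sqrt{2\pi}(1+t))$ for $t\ge0$ (Birnbaum, 1942) gives

$$\Pr(g_0^2>Z)\ge\sqrt{\frac2\pi}\;\mathbf E\,\frac{e^{-Z/2}}{1+\sqrt Z}=\sqrt{\frac2\pi}\,\prod_i(1+\lambda_i)^{-1/2}\;\tilde{\mathbf E}\,\frac1{1+\sqrt Z}.$$

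Under $\tilde{\mathbf E}$, the $g_i$ are independent centered gaussians with variances $1/(1+\lambda_i)$. Hence

$$\tilde{\mathbf E}Z=\sum_i\frac{\lambda_i}{1+\lambda_i}\le\sum_i\ln(1+\lambda_i)\le D .$$

The function $1/(1+\sqrt Z)$ is convex and decreasing, so Jensen's inequality applies. Requiring also $m\cdot w>0$ costs a factor of 2, by symmetry. Thus

$$\Pr\big(\kappa(w)\ge\sqrt{nH}\big)\ge\frac{e^{-D/2}}{3(1+\sqrt D)}. \tag{A.8}$$

*Selection.* Let the seed provide $K=\lceil3n(1+\sqrt D)e^{D/2}\rceil$ independent candidates, and let the soma name the first one with the largest $\kappa$. All of them fail with probability at most $e^{-n}$, and $\ln K=n/2+O(\ln(n/\epsilon))$. ∎

**Corollary 2.** *Let $\epsilon\to0$ and $p\to\infty$. The following hold with probability tending to 1, uniformly over $N$ and over gaussian ensembles with margin $\epsilon$.*

*(a) If $\kappa_B\to\kappa\in(0,\infty)$, a local rule with feedback $B$ has error fraction at most $\Phi(-\kappa)+o(1)$.*

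*(b) A local rule with feedback $(1+o(1))\ln p/(e\epsilon^2)$ makes no errors.*

**Proof.** The sampled task is almost surely flat with margin $\epsilon$. The trace of $\Sigma$ is at most $p^{-1}\sum_\mu|x^\mu-\mathbf Ex^\mu|^2$, which has mean at most 1 and variance at most $2/p$. Also $\mathbf E|m-m_0|^2\le1/p$. After division of the patterns and of $\epsilon$ by $1+p^{-1/4}$, the hypotheses of theorem 2 therefore hold with probability tending to 1. Apply its rule, and put the threshold midway between the mean currents of the classes.

Let $X$ be the matrix with rows $x^\mu-m_{y^\mu}$. Its columns lie in the space $V\subset\mathbf R^p$ of vectors that sum to zero on each class, which has dimension $p-2$. The matrix $X$ is independent of the class means, and its law is invariant under orthogonal maps of $V$. The candidates and their ratios depend on $X$ only through $X^{\mathsf T}\zeta'$ and $\Sigma=X^{\mathsf T}X/p$.

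Apply an orthogonal map of $V$ simultaneously to $X$ and to the vectors $\zeta'$ of all candidates. This preserves the joint law, leaves $m$, $\Sigma$, and the selected $w$ unchanged, and rotates $Xw$. So, given $(w,m,\Sigma)$, the vector $Xw$ of current fluctuations is uniform on the sphere in $V$ of radius $(p\,w^{\mathsf T}\Sigma w)^{1/2}$.

Pattern $\mu$ can be misclassified only if $-y^\mu(Xw)_\mu\ge w\cdot m$. If the radius is zero, there are no errors, since $\kappa(w)>0$. Otherwise, represent the direction of $Xw$ as the normalized projection of a standard gaussian vector onto $V$. With $n=(2-o(1))B$, the law of large numbers gives part (a).

For part (b), each $(Xw)_\mu/\sqrt{w^{\mathsf T}\Sigma w}$ has the law of $\sqrt{p-2}\,\Theta$, where $\Theta$ is one coordinate of a uniform unit vector in $\mathbf R^{p-2}$. The spherical cap bound gives $\Pr(\sqrt{p-2}\,\Theta\ge t)\le e^{-t^2/2}$ (Ball, 1997, lemma 2.2). Choose $n=(2+o(1))\ln p/(e\epsilon^2)$ so that theorem 2 guarantees $\kappa(w)^2\ge2\ln(p\ln p)$. Given this guarantee, the probability of any error is at most $1/\ln p$. ∎

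**A.3 Blind Synapses.** The first part of the next theorem uses an ordinary isotropic random codebook, as analyzed for general covariances by Harbuzova et al. (2026). We include both parts to justify the comparison in section 3.4.

**Theorem 3.** *Let $\epsilon\to0$ with $\epsilon^2B$ bounded away from 0. A blind rule with feedback $B$ attains $\kappa(w)\ge(1-o(1))\epsilon\sqrt{2B}$ on every bounded flat task with margin $\epsilon$. Conversely, fix $\gamma>0$, let $N$ be a power of 2 with $N/B\to\infty$, and let $p=4(N-1)$. There is a distribution on such tasks under which every blind rule with feedback $B$ has $\kappa(w)\le(1+\gamma+o(1))\epsilon\sqrt{2B}$. Both statements hold with probability tending to 1.*

**Proof.** Repeat the proof of theorem 2 with $C=I$. For a flat task, $H\ge|v|^2\ge(s\cdot m)^2\ge\epsilon^2$. Also $\det(I+A)\le e^n$. Equation A.8 with $D=n$ then yields $\kappa(w)\ge\epsilon\sqrt n$ with feedback $n/2+O(\ln n)$.

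For the converse, draw $S$ uniformly from $\{\pm1\}^N$ and put $s=S/\sqrt N$. Take a Hadamard matrix of order $N$ with one constant row. Let $\omega$ run through its other rows and their negatives. For each $\omega$ and each label $y$, include the pattern

$$x_j=s_j\big(\epsilon y+(1-\epsilon)\omega_j\big).$$

This task is bounded and flat, with $m=\epsilon s$ and $\Sigma=(1-\epsilon)^2(I-ss^{\mathsf T})/(N-1)$. If $\phi$ is the angle between $w$ and $s$, then

$$\kappa(w)=\frac{\epsilon\sqrt{N-1}}{1-\epsilon}\cot\phi .$$

Given the seed, $w$ lies in one of at most $e^B$ planes that do not depend on $S$. Let $\Pi$ be the projection onto one of them. For standard gaussian $g$ and $0<\lambda<1$,

$$\mathbf E\,e^{\lambda|\Pi S|^2/2}=\mathbf E\prod_j\cosh\big(\sqrt\lambda\,(\Pi g)_j\big)\le\mathbf E\,e^{\lambda|\Pi g|^2/2}=\frac1{1-\lambda}.$$

Take $\lambda=1/(1+\gamma)$. Markov's inequality and a union bound give $N\cos^2\phi\le2(1+\gamma)^2B$, except with probability $O(e^{-\gamma B})$. The claim follows because $B/N\to0$. ∎

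**A.4 Arbitrary Separable Sets.** The proof combines the distance argument of Novikoff (1962) with the gaussian change of measure used in margin bounds (Langford & Shawe-Taylor, 2002). Either ingredient, used alone in the standard way, gives the constant 1.

**Theorem 4.** *For $0<\epsilon\le1$ and small $\eta>0$, there is a local rule with feedback $(1/2+o(1))\epsilon^{-2}\ln(1/\eta)$ with the following property. On every bounded task with margin $\epsilon$, it misclassifies a fraction at most $\eta$, with probability at least $1-\eta$. The term $o(1)$ tends to 0 with $\eta$, uniformly in $N$, $p$, and $\epsilon$.*

**Proof.** Put $z^\mu=y^\mu x^\mu$, $\ell=\lceil(\ln(1/\eta))^{1/3}\rceil$, and $a_i=2i/\ell$ for $i=0,\dots,\ell$. Define $L$, $\sigma$, and $\Lambda$ by

$$(\ell+1)\,e^{-L(1-1/\ell)^2}=\frac\eta4,\qquad\sigma^2=\frac{\epsilon^2}{4L},\qquad\Lambda=\frac{L}{2\epsilon^2}+\frac{\ell^2\ln(\ell+1)}{4\epsilon^2}.$$

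Then $\Lambda=(1/2+o(1))\epsilon^{-2}\ln(1/\eta)$.

*A random candidate.* Start from $w=0$ and repeatedly draw $i$ uniformly from $\{0,\dots,\ell\}$. If $i\ge1$, draw $\mu$ uniformly and add $a_i\epsilon z^\mu$ to $w$. If $i=0$, add $\zeta\sim\mathcal N(0,\sigma^2I)$ and stop. All these choices belong to the seed, so each synapse can compute its own component.

Call the result *good* if $(s-w)\cdot z^\mu<\epsilon$ for all but a fraction $\eta$ of the patterns. By equation 2.1, every pattern satisfying this inequality is correctly classified with threshold $\theta$. Let $\pi(r)$ be the probability of a good result when the procedure continues from a state with $s-w=r$. We prove

$$\pi(r)\ge\frac{e^{-\Lambda|r|^2}}{4(\ell+1)} \tag{A.9}$$

by induction on $\lfloor|r|^2/(a_1\epsilon)^2\rfloor$.

*When a perceptron step is cheap.* Suppose that, for some $i\ge1$, a fraction at least $e^{-a_i^2L/2}$ of the patterns satisfy $r\cdot z^\mu\ge a_i\epsilon$. The next step selects this $i$ and such a pattern with probability at least

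$$\frac{e^{-a_i^2L/2}}{\ell+1}\ge e^{-\Lambda a_i^2\epsilon^2},$$

where we used $a_i\ell/2\ge1$. Since $|z^\mu|\le1$, the new residual satisfies

$$|r-a_i\epsilon z^\mu|^2\le|r|^2-a_i^2\epsilon^2 .$$

This shows that the present case cannot occur at the base of the induction. Otherwise, the induction hypothesis gives equation A.9.

*When no perceptron step is cheap.* Now suppose that, for every $i\ge1$, the fraction with $r\cdot z^\mu\ge a_i\epsilon$ is less than $e^{-a_i^2L/2}$. The next step is the gaussian one with probability $1/(\ell+1)$. We first analyze it under the shifted law $\zeta\sim\mathcal N(r/2,\sigma^2I)$.

Divide the patterns into $\ell+1$ groups by cutting the values of $r\cdot z^\mu$ at $a_1\epsilon,\dots,a_\ell\epsilon$. Group $i$, for $i=0,\dots,\ell$, contains a fraction at most $e^{-a_i^2L/2}$. If $i<\ell$, its members have $r\cdot z^\mu<a_{i+1}\epsilon$, and the gaussian tail bound gives

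$$\Pr\big((r-\zeta)\cdot z^\mu\ge\epsilon\big)\le e^{-(2-a_{i+1})^2L/2}.$$

Because $a_i^2+(2-a_{i+1})^2\ge2(1-1/\ell)^2$, each such group contributes at most $e^{-L(1-1/\ell)^2}$ to the expected fraction of violations. The last group contributes at most $e^{-2L}$. The expected fraction is therefore at most $\eta/4$. By Markov's inequality, the result is good with shifted probability at least $3/4$.

The density of the true law with respect to the shifted one is

$$\exp\Big(-\frac{|r|^2}{8\sigma^2}-\frac{r\cdot(\zeta-r/2)}{2\sigma^2}\Big).$$

With shifted probability at least $1/2$, this is at least $e^{-L|r|^2/(2\epsilon^2)}\ge e^{-\Lambda|r|^2}$. The two events occur together with shifted probability at least $1/4$, and equation A.9 follows.

*Selection.* Initially $r=s$ and $|r|=1$. Among $K=\lceil4(\ell+1)e^\Lambda\ln(1/\eta)\rceil$ independent candidates, at least one is good with probability at least $1-\eta$. The soma names it, and $\ln K=(1+o(1))\Lambda$. ∎
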